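\documentclass[notitlepage,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{construction}{Construction}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\Box$}

\title{Brownian Common Noise from the Fluctuations of a Finite State Many Player Game}
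\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact Nash equilibria of symmetric $n$-player games with finitely many states, independent noises, and data that do not depend on $n$. We show that, without monotonicity, the $n^{-1/2}$ fluctuations of the empirical measure can survive in the limit as a Brownian common noise. First, we construct a four-state game with smooth time-independent data and transition rates bounded away from zero. For an open set of initial distributions, its empirical measure converges to a random flow that generates a Brownian filtration and almost surely does not solve the mean field game. Second, we take any finite state mean field game with smooth, separable, monotone costs, rates in a compact subinterval of $(0,\infty)$, a fully supported initial distribution, and a common Brownian motion that enters the costs through compactly supported terms. We show that its equilibrium is the limit of a marginal of the empirical measure of a game with no common noise. That game has more states, a longer horizon, and time-dependent data.

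\medskip\noindent{\bf Keywords:} Mean field games, fluctuations, common noise, Nash system, weak equilibria, Markov chains
\end{abstract}

\noindent{\bf AMS Classification:} 91A16, 91A06, 60J27, 60F17, 49N80

\section{Introduction}\label{sec1}

We consider $n$ players who control their jumps on a finite state space and interact through their empirical measure. When the master equation has a regular solution, the equilibrium empirical measure is a deterministic flow plus a Gaussian process of size $n^{-1/2}$, and the Gaussian process has no effect on the flow. We show that this separation of scales can fail. The players may coordinate on the fluctuations, which then act on the limit as a common noise. Moreover, a large class of mean field games (MFGs) with common noise arises in this way from games that have none.

MFGs were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}. Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} deduced the convergence of closed-loop equilibria from the regularity of the master equation, and Delarue, Lacker, and Ramanan \cite{DLR} added a central limit theorem. For finite state games, Gomes, Mohr, and Souza \cite{GMS} proved convergence on short horizons. Bayraktar and Cohen \cite{BC} and, independently, Cecchin and Pelino \cite{CP} treated arbitrary horizons and described the fluctuations by a linear stochastic differential equation. Both papers obtain the required regularity from monotonicity. Our starting point is the fluctuation theorem of \cite{BC}.

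Without monotonicity, the general results say that limit points are {\it weak} equilibria, whose flows may be random; see Lacker \cite{La16,La20} and Fischer \cite{Fi}. A weak equilibrium need not be a mixture of deterministic ones \cite{La16}, and it is asked in \cite{La20} whether such an equilibrium can be a limit of closed-loop approximate equilibria. Lacker and Le Flem \cite{LF} obtain every weak equilibrium from approximate equilibria in which the players are given an additional common signal. Much less is known about exact equilibria, where nothing is left to choose because the Nash system has one solution. Their limits were identified for two-state models in \cite{CDFP,BZ}, for linear-quadratic models in \cite{DF,CDi}, and for submodular potential games with open-loop controls in \cite{DJS}. In these works the limit is a deterministic equilibrium or a mixture of deterministic equilibria. In \cite{DF}, for instance, a fair coin appears when the initial distribution lies on a shock of the master equation.

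We prove two results. Theorem \ref{thm1} concerns a game with four states, smooth time-independent data, and all transition rates in $[1/2,4]$. For an open set of initial distributions, one coordinate of the fluctuation process converges, after a deterministic rescaling and time change, to a Brownian motion $W$. The empirical measure converges to a flow that reveals $W$ continuously in time. We know of no earlier example in which exact equilibria without common noise have a limit with a Brownian filtration. Theorem \ref{thm2} shows that the phenomenon is general. It starts from an MFG with smooth, separable, monotone costs, rates in a compact subinterval of $(0,\infty)$, and a fully supported initial distribution. The costs depend on a common Brownian motion of any dimension through compactly supported terms. The equilibrium of this MFG is realized exactly, in the limit, by a subpopulation of a larger time-dependent game without common noise.

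Here is the mechanism. Some players, the insiders, hold a sign, and all terminal costs depend on which sign has the majority among them. Up to ${\cal O}(n^{-1/2})$, the Nash system is governed by one martingale $Y$, the expected outcome of this vote. The game has three periods. In the last one insiders follow the expected majority, and any majority much larger than $n^{2/5}$ votes becomes macroscopic. In the middle period their controls have no effect, so the margin diffuses on the scale $\sqrt n$, and $Y$ is a function of this diffusion. In the first period insiders oppose the expected majority. This drives a margin of order $n$ to a prescribed point of the window of width $\sqrt n$, which is why the initial distribution needs no tuning. For Theorem \ref{thm2} we let a further population bet on the vote. A Legendre transform turns the optimal bet into a prescribed running cost that depends on $Y$.

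Several ingredients have earlier sources. That independent shocks can produce aggregate risk in a game is an idea of Jovanovic \cite{Jo}. That limits of equilibria of multi-stage games may require public randomization is known from Harris, Reny, and Robson \cite{HRR}. Our last period is a variant of the coordination game of \cite{CDFP}. Lemma \ref{lem_inf} is an energy estimate of the kind used in \cite{CDLL,BC}, and it expresses the principle of \cite{La20} that one player has little influence on average. The bets are proper scoring rules in the sense of Savage \cite{Sa}. Section \ref{sec3} also uses the duality argument of \cite{LL} and the discretization of the common noise from \cite{CDL}.

Section \ref{sec2} introduces the model and analyzes the four-state game. Section \ref{sec3} treats MFGs with common noise. A concentration bound is given in the appendix.

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, and $\calP(S)$ for the probability vectors on a finite set $S$. The unit vectors are $e_z$, and $e_{zz'}=e_{z'}-e_z$. For $v\in\R^S$, set $\Delta_zv=(v_{z'}-v_z)_{z'\in S}$. The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod space; all limits are continuous. Smooth means $C^\infty$. The positive constants $C,c$, and those implicit in ${\cal O}(\cdot)$, never depend on $n$. We set
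$$F(s,w)=\E\big[\sgn(w+\sqrt{1-s}\,\mathcal N)\big],\qquad s\in[0,1),\ w\in\R,$$
where $\mathcal N$ is standard normal. Thus $F(s,\cdot)$ is an increasing diffeomorphism of $\R$ onto $(-1,1)$.

\section{The $n$-player game and its fluctuations}\label{sec2}

\subsection{The stochastic model and the Nash system}\label{sec21}

Fix a finite set $S$ and a time interval $[T_-,T_+]$. A player in state $z$ chooses $\alpha$ in a compact convex set. She jumps to $z'\ne z$ at a rate $q_{zz'}(t,\eta,\alpha)\ge0$ that is affine in $\alpha$, where $\eta$ is the empirical measure of the other $n-1$ players. She pays a running cost $f(t,z,\eta,\alpha)$, strongly convex in $\alpha$, and a terminal cost $g(z,\eta)$. The data do not depend on $n$. They are smooth in $(\eta,\alpha)$ and piecewise smooth in $t$. All jumps are driven by independent Poisson processes, and the players observe all states. This is the model of \cite{GMS,BC}, except that the rates are parametrized by a control, as in \cite{CF}. Set
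$$H(t,z,\eta,p)=\min_\alpha\Big\{f(t,z,\eta,\alpha)+\sum_{z'\ne z}q_{zz'}(t,\eta,\alpha)p_{z'}\Big\},$$
and let $a^*(t,z,\eta,p)$ be the vector of rates at the minimizer. Both functions are Lipschitz in $p$.

We write the Nash system in terms of the occupation numbers $\bk=(k_z)_{z\in S}$ of all $n$ players. For $k_z\ge1$, let $v_z(t,\bk)$ be the value of a player in state $z$, and put
$$\eta^z=\frac{\bk-e_z}{n-1},\qquad p^z_{z'}=v_{z'}(t,\bk+e_{zz'})-v_z(t,\bk),\qquad a_{zz'}=a^*_{z'}(t,z,\eta^z,p^z).$$
With $\nabla_{yy'}\phi(\bk)=\phi(\bk+e_{yy'})-\phi(\bk)$, the system HJB($n$) of \cite{BC} reads
\begin{equation}\label{nash}
-\partial_tv_z=\sum_{y\ne y'}(k_y-1_{\{y=z\}})\,a_{yy'}\nabla_{yy'}v_z+H(t,z,\eta^z,p^z),\qquad v_z(T_+,\bk)=g(z,\eta^z).
\end{equation}
It is a locally Lipschitz system of ordinary differential equations. By verification, a solution is the value of a control problem with bounded costs, so it is bounded uniformly in $n$. Hence there is exactly one solution, and its feedback is an exact Nash equilibrium. As in \cite{GMS,BC}, we call it {\it the} Nash equilibrium. Under it, $\bk_t$ is a Markov chain with generator $\calL=\sum_{y\ne y'}k_ya_{yy'}\nabla_{yy'}$, and the empirical measure is $\mu^n(t)=\bk_t/n$.

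When all $k_z\ge2$, set $\calE=\sum_{z}\sum_{y\ne y'}|\nabla_{yy'}v_z|$. Then \eqref{nash} gives
\begin{equation}\label{approx}
p^z=\Delta_zv+{\cal O}(\calE),\qquad -(\partial_t+\calL)v_z=H(t,z,\eta^z,\Delta_zv)+{\cal O}(\calE).
\end{equation}
The error $\calE$ need not be uniformly small, but it is small on average.

\begin{lemma}\label{lem_inf}
Start the chain at time $t$ and let $\varrho\in[t,T_+]$ be a stopping time. Suppose that $|\phi|\le C_0$. Suppose also that, before $\varrho$, we have $|(\partial_s+\calL)\phi(s,\bk_s)|\le C_0$ and the jump $e_{yy'}$ has intensity at least $cn$. Then $\E\int_t^\varrho|\nabla_{yy'}\phi(s,\bk_s)|^2ds\le C/n$.
\end{lemma}
{\bf Proof.} Apply Dynkin's formula to $\phi^2$, using
$$(\partial_s+\calL)\phi^2=2\phi\,(\partial_s+\calL)\phi+\sum_{z\ne z'}k_za_{zz'}|\nabla_{zz'}\phi|^2.$$
\qed

\subsection{A game with four states}\label{sec22}

Set $t_0=\frac1{12}\log2$, $t_1=\frac1{12}\log3$, and
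$$\zeta_1(t)=e^{10(t-t_0)}-e^{6(t-t_0)},\qquad \zeta_2(t)=-2e^{10(t-t_0)}.$$
Then
\begin{equation}\label{zeta}
\dot\zeta_1=6\zeta_1-2\zeta_2,\qquad \dot\zeta_2=10\zeta_2.
\end{equation}
Also, $\zeta_1<0$ on $[0,t_0)$ and $\zeta_1\ge\underline\zeta:=\zeta_1(t_1)>0$ on $[t_1,3]$. Let $\bar\zeta=\max_i\max_{[0,3]}|\zeta_i|$, and fix $\bar\sigma>0$ with
\begin{equation}\label{sigma}
\bar\sigma\le\min\{1/2,\,1/\bar\zeta\},\qquad 3\bar\sigma^2\bar\zeta^2\le\underline\zeta/4.
\end{equation}
Let $\sigma_1:[0,1]\to[0,\bar\sigma]$ be smooth with zero set $[1/3,1/2]$, and let $\sigma_2\equiv\bar\sigma$. Let $\Phi$ be smooth, odd, nondecreasing, and equal to $1$ on $[\ell_0,\infty)$. The constant $\ell_0>0$ depends only on $\sigma_1$ and is fixed in the proof of Proposition \ref{prop_amp}.

\begin{construction}\label{con1}
The time interval is $[0,3]$ and $S=\{-1,1\}\times\{1,2\}$. A player in $(x,i)$ has sign $x$. She is an insider if $i=1$ and an outsider if $i=2$. Put
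$$r(\eta)=\eta_{(1,1)}+\eta_{(-1,1)},\qquad m(\eta)=\eta_{(1,1)}-\eta_{(-1,1)}.$$
The control is $\alpha\in[-1,1]$, and the rates are
$$\begin{array}{ll}
(x,i)\to(-x,i):\ 1+\sigma_i(r(\eta))\alpha,\qquad&(x,2)\to(\pm x,1):\ 4\ \text{each},\\[2pt]
(x,1)\to(x,2):\ 3,&(x,1)\to(-x,2):\ 1.
\end{array}$$
The running cost is $\alpha^2/2$ and the terminal cost is $g((x,i),\eta)=-\frac x2\zeta_i(3)\Phi(m(\eta))$.
\end{construction}

We call the jumps $(x,i)\to(-x,i)$ flips. The proportion of insiders is not controlled, and it serves as a clock. Given $\mu_0\in\calP(S)$ with $r_0=r(\mu_0)\in(0,1/6)$, let $r_t$ solve $\dot r=8-12r$. It crosses $1/3$ and $1/2$ at the times
$$t_a=\tfrac1{12}\log(2-3r_0),\qquad t_b=t_a+\tfrac1{12}\log2,$$
and $0<t_a<t_0<t_1<t_b<1$. The function $\tau(t)=e^{12(t-t_a)}-1$ maps $[t_a,t_b]$ onto $[0,1]$. Define
$$\lambda(t)=-2e^{6t}r_t\,\sigma_1(r_t)^2\zeta_1(t),\qquad \Theta(r_0)=\int_0^{t_a}\lambda(t)dt.$$
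Since $\lambda>0$ on $[0,t_a)$, the set
$$\calU=\big\{\mu_0\in\calP(S):\ \min_z\mu_0(z)>0,\ \ r(\mu_0)<1/6,\ \ |m(\mu_0)|<\Theta(r(\mu_0))\big\}$$
is open and nonempty. For $\mu_0\in\calU$ put $y_0=m(\mu_0)/\Theta(r_0)$, and define $w_0$ by $F(0,w_0)=y_0$. For a path $\omega$ on $[0,1]$, set
$$\calY_t(\omega)=\begin{cases}y_0,&t<t_a,\\ F\big(\tau(t),\omega(\tau(t))\big),&t_a\le t<t_b,\\ \sgn\omega(1),&t\ge t_b.\end{cases}$$
Let $\mu[\omega]$ solve the forward Kolmogorov equation on $S$, started at $\mu_0$, with the flip rates
\begin{equation}\label{limrates}
1-x\,\sigma_i(r_t)^2\zeta_i(t)\calY_t(\omega)
\end{equation}
and with the other rates as in Construction \ref{con1}. Finally, define the fluctuation process
$$W^n(\tau(t))=\sqrt{3n/2}\;e^{6(t-t_a)}\,m(\mu^n(t)),\qquad t\in[t_a,t_b].$$

\begin{theorem}\label{thm1}
Consider the Nash equilibrium of the game in Construction \ref{con1}. Let $\mu_0\in\calU$ and assume that $\sqrt n(\mu^n(0)-\mu_0)$ is tight, as is the case for i.i.d.\ initial states with law $\mu_0$. Then
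$$(W^n,\mu^n)\Rightarrow(W,\mu[W]),$$
where $W$ is a standard Brownian motion started at $w_0$. For $t\in[t_a,t_b]$, the restriction of $\mu[W]$ to $[0,t]$ and the restriction of $W$ to $[0,\tau(t)]$ generate the same $\sigma$-field. Almost surely, $\mu[W]$ is not the flow of any solution of the MFG system
\begin{equation}\label{mfg}
-\dot u_z=H(z,\mu,\Delta_zu),\qquad u_z(3)=g(z,\mu(3)),\qquad \dot\mu=\sum_{z\ne z'}\mu_z\,a^*_{z'}(z,\mu,\Delta_zu)\,e_{zz'}.
\end{equation}
\end{theorem}

The proof is given at the end of Section \ref{sec25}. By conditioning, we may and do assume that $\mu^n(0)$ is deterministic and equal to $\mu_0+{\cal O}(n^{-1/2})$. Throughout, $n$ is large.

\subsection{Reduction of the Nash system to one martingale}\label{sec23}

Let $k_\pm$ be the number of players in $(\pm1,1)$, and set $J=k_+-k_-$ and $K=k_++k_-$. The data depend on $\bk$ only through $(J,K)$, and the two outsider states have the same rates into the insider states. By uniqueness for \eqref{nash}, $v_z$ depends on $\bk$ only through $(J,K)$. Thus $(J_t,K_t)$ is a Markov chain, and its generator is invariant under $J\mapsto-J$.

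The running cost is nonnegative and vanishes at $\alpha=0$, so $|v_z|\le\bar\zeta/2$. By \eqref{sigma}, the constraint on $\alpha$ is not binding when $|p_{(-x,i)}|\le\bar\zeta$. In this range the optimal flip rate from $z=(x,i)$ is $1-\sigma_i^2p_{(-x,i)}$, and
\begin{equation}\label{ham}
H(z,\eta,p)=\sum_{z'\ne z}q_{zz'}(\eta,0)p_{z'}-\tfrac12\sigma_i^2p_{(-x,i)}^2.
\end{equation}
In formulas for the $n$-player game, $\sigma_1$ stands for $\sigma_1(\frac{K-1}{n-1})$.

For $0<\delta\le1/25$ define
\begin{gather*}
\calG_\delta=\{\bk:\min_zk_z\ge\delta n\},\qquad \calK_\delta=\{\bk\in\calG_\delta:K\ge(\tfrac12+\delta)n\},\\
\calT_\delta(t)=\{\bk\in\calG_\delta:|K/n-r_t|\le\delta^{-1}n^{-1/3}\}.
\end{gather*}

\begin{lemma}\label{lem_conf}
For $0<\delta\le1/50$ there are $C,c>0$, independent of $\Phi$, with the following properties.

(a) Outside an event of probability $Ce^{-cn}$, the chain started in $\calG_{2\delta}$ stays in $\calG_\delta$, and the chain started in $\calK_{2\delta}$ stays in $\calK_\delta$.

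(b) Outside an event of probability $Ce^{-cn}$, the chain started anywhere at a time $t\le1$ is in $\calK_{1/25}$ at time $2$.

(c) Outside an event of probability $Ce^{-cn^{1/3}}$, the chain started at time $t$ in $\calT_{2\delta}(t)$ is in $\calT_\delta(s)$ at all times $s\ge t$.
\end{lemma}
{\bf Proof.} Each $k_z$ increases at rate at least $(n-k_z)/2$ and decreases at rate at most $10k_z$. The corresponding differential equation relaxes to $1/21$ at rate $10.5$. The number $K$ increases at rate $8(n-K)$ and decreases at rate $4K$, and its differential equation relaxes to $2/3$ at rate $12$. All the claims now follow from Lemma \ref{lem_a}. \qed

The martingale that governs the game is
$$Y(t,\bk)=\E\big[\Phi(J_3/n)\mid\bk_t=\bk\big],\qquad Y_t=Y(t,\bk_t).$$
Decompose the values as $v_{(x,i)}=P_i-\frac x2D_i$. Let $\pi_i(s)$ be the probability that a player who starts as an insider has second coordinate $i$ after time $s$. Set
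$$\hat P(t,\bk)=-\frac12\,\E\Big[\int_t^3\sum_{i}\pi_i(s-t)\,\sigma_i^2\,\zeta_i(s)^2\,Y_s^2\,ds\ \Big|\ \bk_t=\bk\Big].$$

\begin{lemma}\label{lem_red}
For every $\delta$ there is $C$ such that, on $[0,3]\times\calG_\delta$,
$$|D_1-\zeta_1Y|+|D_2-\zeta_2Y|+|P_1-\hat P|\le Cn^{-1/2}.$$
\end{lemma}
{\bf Proof.} Substituting \eqref{ham} into \eqref{approx} gives, up to errors ${\cal O}(\calE)$,
\begin{align*}
-(\partial_t+\calL)D_1&=-6D_1+2D_2,& -(\partial_t+\calL)P_1&=4(P_2-P_1)-\tfrac12\sigma_1^2D_1^2,\\
-(\partial_t+\calL)D_2&=-10D_2,& -(\partial_t+\calL)P_2&=8(P_1-P_2)-\tfrac12\sigma_2^2D_2^2.
\end{align*}
At $t=3$ we have $D_i=\zeta_iY+{\cal O}(1/n)$ and $P_i={\cal O}(1/n)$. Start the chain in $\calG_\delta$, and let $\varrho$ be the minimum of $3$ and its exit time from $\calG_{\delta/2}$. Lemma \ref{lem_inf}, applied to each $v_z$, gives
\begin{equation}\label{energy}
\E\int_t^\varrho\calE^2ds\le C/n.
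\end{equation}
By \eqref{zeta}, the vector $\tilde D=(D_i-\zeta_iY)_{i}$ satisfies $-(\partial_t+\calL)\tilde D=A\tilde D+{\cal O}(\calE)$ for a constant matrix $A$. Apply Dynkin's formula to $e^{(s-t)A}\tilde D$ up to $\varrho$. By \eqref{energy} and Lemma \ref{lem_conf}(a), we get $\tilde D={\cal O}(n^{-1/2})$ on $\calG_\delta$.

Since $\delta$ is arbitrary, this bound also holds on $\calG_{\delta/2}$. So we may replace $D_i$ by $\zeta_iY$ in the equations for $(P_1,P_2)$. The matrix of these equations is the generator of a player's second coordinate, and the same argument gives $P_1=\hat P+{\cal O}(n^{-1/2})$. \qed

Let $\bk^\downarrow$ and $\bk^\uparrow$ be the configurations after an insider flips from $1$ to $-1$ and from $-1$ to $1$, respectively. Put
\begin{equation}\label{Z}
Z(\bk)=v_{(-1,1)}(\bk^\downarrow)-v_{(1,1)}(\bk)=\tfrac12\big(D_1(\bk)+D_1(\bk^\downarrow)\big)+P_1(\bk^\downarrow)-P_1(\bk).
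\end{equation}
Insiders with signs $1$ and $-1$ flip at the rates $1-\sigma_1^2Z(\bk)$ and $1+\sigma_1^2Z(\bk^\uparrow)$. Therefore
\begin{equation}\label{drift}
\calL J=-6J+b,\qquad b=2\sigma_1^2\big(k_+Z(\bk)+k_-Z(\bk^\uparrow)\big).
\end{equation}
Let $\Gamma=\sum k_ya_{yy'}|\nabla_{yy'}J|^2$ be the variance rate of $J$. Without control it equals $4K+4K+8(n-K)=8n$. Hence
\begin{equation}\label{var}
6n\le\Gamma\le10n,\qquad |\Gamma-8n|+|b|\le Cn\sigma_1^2.
\end{equation}

The difference of $P_1$ in \eqref{Z} is a player's incentive to influence the others. The next lemma shows that it cannot overturn her incentive to follow them.

\begin{lemma}\label{lem_drift}
The function $Y$ is odd and nondecreasing in $J$ for fixed $(t,K)$. In particular, $Y\ge0$ when $J\ge0$. For every $\delta$ there is $C$ such that
$$b\ge\tfrac12\underline\zeta\,\sigma_1^2\,K\,Y-C\sqrt n\qquad\text{for } t\ge t_1,\ \bk\in\calG_\delta,\ J\ge2.$$
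\end{lemma}
{\bf Proof.} Oddness follows from the symmetry of the chain. Couple two copies of $(J,K)$ with the same $K$ and with $J\ge J'$ as follows. New insiders arrive together and with the same sign. Insiders are listed with the positive ones first, and departures occur together at the same place in the list. Flips are independent until the copies meet, and then the copies move together. Since $J-J'$ is even and a flip changes it by $2$, the order is preserved. As $\Phi$ is nondecreasing, so is $Y$.

Along this coupling $Y_s\ge Y'_s$, and $\sigma_1$ is the same for both copies. Thus $\E|Y_s^2-(Y_s')^2|\le2\E[Y_s-Y_s']=2(Y_t-Y_t')$, and \eqref{sigma} gives
$$|\hat P(t,\bk)-\hat P(t,\bk^\downarrow)|\le\tfrac14\underline\zeta\,\big(Y(t,\bk)-Y(t,\bk^\downarrow)\big).$$
If $J\ge2$, then $Y(t,\bk^\downarrow)\ge0$. By \eqref{Z} and Lemma \ref{lem_red}, $Z(\bk)\ge\frac14\underline\zeta Y(t,\bk)-Cn^{-1/2}$. The same lower bound holds for $Z(\bk^\uparrow)$, because $Y(t,\bk^\uparrow)\ge Y(t,\bk)$. Insert these bounds into \eqref{drift}. \qed

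\subsection{Amplification of the fluctuations}\label{sec24}

We first study the last period. A margin far below $\sqrt n$ already decides the vote.

\begin{proposition}\label{prop_amp}
If $\ell_0$ is small enough, then for every $0<\delta\le1/50$,
$$\lim_{n\to\infty}\ \inf\big\{Y(t,\bk):\ t\in[t_1,1],\ \bk\in\calK_{2\delta},\ J\ge n^{2/5}\big\}=1.$$
\end{proposition}
{\bf Proof.} We compare $Y$ with a moving front. Let $\varphi(u)=1/(1+e^{-u})$. Then $\varphi''=\varphi'(1-2\varphi)$, $|\varphi'''|\le\varphi'\le1/4$, and $\varphi'(u+h)\le e^{|h|}\varphi'(u)$. Taylor's formula gives
$$\varphi(u+h)-\varphi(u)\ge\varphi'(u)\big[h+h^2\big(\tfrac14-\varphi(u)\big)\big],\qquad|h|\le\tfrac14.$$
Set $\gamma=e^{-36}$. For $\theta\in(0,1/8]$ and an affine function $\ell(t)$ with $\dot\ell\le\gamma\theta n$, define
$$\psi(t,\bk)=\varphi\big(\theta(e^{6(t-3)}J-\ell(t))\big).$$
A jump changes the argument of $\varphi$ by at most $2\theta$. By \eqref{drift} and \eqref{var},
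\begin{equation}\label{front}
(\partial_t+\calL)\psi\ge\theta\varphi'\Big[-\dot\ell+e^{6(t-3)}b+\tfrac32\gamma\theta n-10\theta n\psi\Big].
\end{equation}
On $\calK_\delta$ the function $\sigma_1$ is bounded away from zero and $K\ge n/2$. By Lemma \ref{lem_drift}, we can choose $\theta=\theta(\delta)$ so small that
$$e^{6(t-3)}b\ge10\theta nY-C\sqrt n\qquad\text{for }t\ge t_1,\ \bk\in\calK_\delta,\ J\ge2.$$
We also require $8\theta^2<c$, with $c$ from Lemma \ref{lem_conf}. This choice does not involve $\Phi$.

Fix $\iota\in(0,\gamma/40]$ and put $R=\psi-Y-\iota$. Since $(\partial_t+\calL)Y=0$, it follows from \eqref{front} that, for large $n$ and on the same region,
$$(\partial_t+\calL)R\ge-10\theta^2n\,\varphi'R.$$
Start the chain at a point $(t,\bk)$ of this region. Let $\varrho$ be the minimum of a fixed time $t'$ and the exit time from $\calK_\delta\cap\{J\ge2\}$. Then $R\exp(10\theta^2n\int\varphi')$ is a submartingale up to $\varrho$, so
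\begin{equation}\label{FK}
R(t,\bk)\le e^{8\theta^2n}\,\E\big[R(\varrho,\bk_\varrho)^+\big].
\end{equation}
We have $J_\varrho\ge0$, hence $Y_\varrho\ge0$ and $R(\varrho,\bk_\varrho)\le1$. If $\ell\ge n^{1/4}$ on $[t,t']$ and $J_\varrho\le1$, then $\psi\le\iota$ at $\varrho$, and so $R(\varrho,\bk_\varrho)\le0$. We apply \eqref{FK} twice.

{\bf Step 1.} Take $\delta=1/50$ and $\theta_0=\theta(1/50)$, and fix $\ell_0=\gamma\theta_0$. Take $t=2$, $t'=3$, and $\ell(s)=n^{1/4}+\ell_0n(s-2)$. At time $3$, either $J\ge\ell_0n$ and $Y=1$, or $\psi\le\varphi(-\theta_0n^{1/4})\le\iota$. Thus $R(\varrho,\bk_\varrho)\le0$ unless the chain leaves $\calK_{1/50}$. By \eqref{FK} and Lemma \ref{lem_conf}(a), $R(2,\cdot)\le o(1)$ uniformly on $\calK_{1/25}\cap\{J\ge2\}$. Since $\iota$ is arbitrary,
\begin{equation}\label{step1}
Y(2,\bk)\to1\quad\text{uniformly over }\bk\in\calK_{1/25}\text{ with }J\ge n^{3/10}.
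\end{equation}

{\bf Step 2.} Take the given $\delta$, $\theta=\theta(\delta)$, $t\in[t_1,1]$, $t'=2$, and $\ell\equiv n^{1/3}$. At time $2$ and on $\calK_{1/25}$, either $J\ge n^{3/10}$ and $Y\ge1-\iota$ by \eqref{step1}, or $\psi\le\iota$. Thus $R(\varrho,\bk_\varrho)\le0$ outside the exceptional events of Lemma \ref{lem_conf}(a) and (b). By \eqref{FK}, $R\le o(1)$ uniformly on $[t_1,1]\times(\calK_{2\delta}\cap\{J\ge2\})$. Finally, $\psi\to1$ uniformly on $\{J\ge n^{2/5}\}$, and $\iota$ is arbitrary. \qed

\subsection{Fluctuations of the empirical measure}\label{sec25}

We turn to the middle period. Write $w^n(t,\bk)=\sqrt{3/(2n)}\,e^{6(t-t_a)}J$, so that $W^n(\tau(t))=w^n(t,\bk_t)$. By \eqref{drift} and \eqref{var}, in the time variable $\tau$,
\begin{equation}\label{char}
W^n\text{ has drift }{\cal O}(\sqrt n\sigma_1^2),\text{ variance rate }1+{\cal O}(\sigma_1^2),\text{ and jumps }{\cal O}(n^{-1/2}).
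\end{equation}

\begin{proposition}\label{prop_mid}
Fix $0<\delta\le1/25$, $t\in[t_a,t_b)$, and $\eps>0$.

(a) If the chain starts at time $t$ from any sequence $\bk^n\in\calT_\delta(t)$, then $W^n-W^n(\tau(t))$ converges weakly on $[\tau(t),1]$ to a standard Brownian motion.

(b) $Y(t_b,\bk)-\sgn J\to0$ uniformly over $\bk\in\calT_\delta(t_b)$ with $|w^n(t_b,\bk)|\ge\eps$.

(c) $Y(t,\bk)-F(\tau(t),w^n(t,\bk))\to0$ uniformly over $\bk\in\calT_\delta(t)$.
\end{proposition}
{\bf Proof.} (a) We have $\sigma_1(r_s)=0$ on $[t_a,t_b]$. By Lemma \ref{lem_conf}(c), $\sigma_1\le Cn^{-1/3}$ along the chain on $[t,t_b]$, outside an event of probability $Ce^{-cn^{1/3}}$. Hence
\begin{equation}\label{neutral}
\E\Big[\sup_{[t,t_b]}\sqrt n\,\sigma_1^2\Big]\to0.
\end{equation}
The claim follows from \eqref{char} and the martingale central limit theorem \cite[Theorem 7.1.4]{EK}.

(b) By symmetry, assume $w^n(t_b,\bk)\ge\eps$, and take a small $h>0$. While the chain is in $\calG_{\delta/2}\cap\{J\ge2\}$, the process $w^n(s,\bk_s)$ has drift at least $-C$ by Lemma \ref{lem_drift}, and variance rate at most $C$. By Doob's inequality, it stays above $\eps/2$ on $[t_b,t_b+h]$ with probability at least $1-Ch/\eps^2-o(1)$. Since $r_{t_b+h}>1/2$, there is $\delta'=\delta'(h)>0$ such that $\bk_{t_b+h}\in\calK_{2\delta'}$ with probability tending to one. Proposition \ref{prop_amp} and the martingale property give $Y(t_b,\bk)\ge1-Ch/\eps^2-o(1)$, uniformly in $\bk$. Let $h\to0$.

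(c) Take any sequence $\bk^n\in\calT_\delta(t)$. By (a), the distribution function of $W^n(1)-W^n(\tau(t))$ converges uniformly to that of a centered Gaussian variable with variance $1-\tau(t)>0$. Therefore $\E[\sgn W^n(1)]-F(\tau(t),w^n(t,\bk^n))\to0$ and $\limsup_n\PP(|W^n(1)|\le\eps)\le C\eps$. Now use $Y(t,\bk^n)=\E[Y_{t_b}]$, part (b), and Lemma \ref{lem_conf}(c), and let $\eps\to0$. \qed

It remains to show that the first period brings the chain into the window $J={\cal O}(\sqrt n)$, and to find where it arrives. From now on the chain starts at time $0$ from $n\mu^n(0)$, which lies in $\calT_{2\delta}(0)$ for some $\delta>0$.

\begin{proposition}\label{prop_pin}
We have $W^n(0)\to w_0$ in probability, and $Y_t\to y_0$ in $L^2$ for every $t<t_a$.
\end{proposition}
{\bf Proof.} Set $X=e^{6t_a}J_{t_a}/n$, so that $W^n(0)$ is a fixed positive multiple of $\sqrt nX$. On $\calG_\delta$, both $Z(\bk)$ and $Z(\bk^\uparrow)$ equal $\zeta_1Y+{\cal O}(\calE+n^{-1/2})$. Also, $\E|K_s/n-r_s|^2\le C/n$. By \eqref{drift}, \eqref{var}, \eqref{energy}, and Lemma \ref{lem_conf}(a),
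\begin{equation}\label{X}
X=\frac{J_0}n-\int_0^{t_a}\lambda(s)Y_s\,ds+\int_0^{t_a}e_s\,ds+M_{t_a},
\end{equation}
where $e$ is adapted, $\E\int_0^{t_a}e_s^2ds\le C/n$, and $M$ is a martingale with $M_0=0$ and $d\langle M\rangle_s\le(C/n)ds$.

Let $\tilde Y_s=Y_s-Y_0$ and $V(s)=\E[\tilde Y_s^2]$. Note that $Y_0$ is deterministic and $V$ is nondecreasing. Multiply \eqref{X} by $\tilde Y_{t_a}$ and use the martingale property:
\begin{equation}\label{dual}
\E[X\tilde Y_{t_a}]+\int_0^{t_a}\lambda V\,ds=\int_0^{t_a}\E[e_s\tilde Y_s]\,ds+\E[M_{t_a}\tilde Y_{t_a}].
\end{equation}
Split the last term at a time $t<t_a$, using the orthogonality of martingale increments. The right-hand side of \eqref{dual} is then at most
\begin{equation}\label{rhs}
\frac C{\sqrt n}\Big[\Big(\int_0^{t_a}V\,ds\Big)^{1/2}+V(t)^{1/2}+(t_a-t)^{1/2}\Big].
\end{equation}
We use this identity on two scales. By Proposition \ref{prop_mid}(c) and Lemma \ref{lem_conf}(c), there are numbers $\iota_n\to0$ such that
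\begin{equation}\label{typ}
\PP\big(|Y_{t_a}-F(0,W^n(0))|>\iota_n\big)\le Ce^{-cn^{1/3}}.
\end{equation}

{\bf Fluid scale.} Since $|w|(1-|F(0,w)|)$ is bounded, \eqref{typ} gives $\E[XY_{t_a}]=\E|X|+o(1)$. So \eqref{dual} implies
$$\big(\E|X|-Y_0\,\E X\big)+\int_0^{t_a}\lambda V\,ds\le o(1).$$
Both terms are nonnegative, so both tend to zero. Since $\lambda>0$ on $[0,t_a)$, we get $V(t)\to0$ for every $t<t_a$. By \eqref{X}, $\E X=\Theta(r_0)(y_0-Y_0)+o(1)$. Hence every limit point $y\in[-1,1]$ of $Y_0$ satisfies $|y_0-y|\le y(y_0-y)$. If $y\ne y_0$, this forces $y=\sgn(y_0-y)$, which is impossible because $|y_0|<1$. Thus $Y_0\to y_0$, and the second claim follows.

{\bf Diffusion scale.} Multiply \eqref{dual} by $\sqrt n$ and discard the nonnegative integral on the left. In \eqref{rhs}, let $n\to\infty$ and then $t\uparrow t_a$. Since $\E[\tilde Y_{t_a}]=0$, we obtain
\begin{equation}\label{fine}
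\limsup_n\E\big[(W^n(0)-w_0)\tilde Y_{t_a}\big]\le0.
\end{equation}
The event in \eqref{typ} contributes $o(1)$ to this expectation, because $|W^n(0)|\le C\sqrt n$. Outside that event the integrand is at least
$$|W^n(0)-w_0|\,\Big(|F(0,W^n(0))-F(0,w_0)|-\iota_n-|Y_0-y_0|\Big).$$
Fix $\eps>0$. This quantity is at least $-o(1)$ when $|W^n(0)-w_0|\le\eps$. Otherwise, for large $n$, it exceeds a positive constant that depends only on $\eps$. So \eqref{fine} gives $\PP(|W^n(0)-w_0|>\eps)\to0$. \qed

\noindent{\bf Proof of Theorem \ref{thm1}.} Propositions \ref{prop_mid}(a) and \ref{prop_pin}, with Lemma \ref{lem_conf}(c), give $W^n\Rightarrow W$. We claim that
\begin{equation}\label{Yconv}
\int_0^3\E\big|Y_t-\calY_t(W^n)\big|\,dt\to0.
\end{equation}
For $t<t_a$ the integrand tends to zero by Proposition \ref{prop_pin}. For $t\in[t_a,t_b]$ it does so by Proposition \ref{prop_mid}(b) and (c). For $t>t_b$, use in addition that $\E[(Y_t-Y_{t_b})^2]\le1-\E[Y_{t_b}^2]\to0$. Dominated convergence proves the claim.

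On $\calG_\delta$ the flip rate from $(x,i)$ is $1-x\sigma_i^2\zeta_iY+{\cal O}(\calE+n^{-1/2})$. By \eqref{energy}, \eqref{Yconv}, and Lemma \ref{lem_conf}(c), its difference from \eqref{limrates}, taken at $\omega=W^n$, tends to zero in $L^1(dt\times d\PP)$. The martingale part of $\mu^n$ has bracket ${\cal O}(1/n)$. Gr\"onwall's inequality therefore gives $\E\sup_t|\mu^n(t)-\mu[W^n](t)|\to0$. The map $\omega\mapsto\mu[\omega]$ is continuous at every continuous path with $\omega(1)\ne0$. This proves the convergence.

Write $\mu=\mu[W]$ and $m_i=\mu_{(1,i)}-\mu_{(-1,i)}$. Then
$$\dot m_2=-10m_2+2m_1+2\bar\sigma^2(1-r_t)\zeta_2(t)\,\calY_t(W).$$
So the path of $\mu$ up to $t$ determines $\calY(W)$ up to $t$, and hence $W$ up to $\tau(t)$. The converse is clear from the definition of $\mu[W]$. The same formula shows that $\dot m_2$ almost surely has positive quadratic variation on $[t_a,t_b]$. On the other hand, a solution of \eqref{mfg} satisfies $|u_z|\le\bar\zeta/2$. It therefore solves a smooth differential equation, by \eqref{ham}, and is smooth in time. \qed

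\begin{remark}
In this game $H$ and $a^*$ are smooth on the relevant range, and the rates are bounded below, as required in the convergence and fluctuation theorems of \cite{BC}. What is missing is a regular solution of the master equation. By Lemma \ref{lem_red} and Proposition \ref{prop_mid}, in the middle period $D_i$ is asymptotic to $\zeta_iF(\tau,w^n)$, and $F$ solves the backward heat equation. Thus the second order term of the Nash system, formally of order $1/n$, survives in the limit. The proof uses the symmetry $x\mapsto-x$ and the vanishing of $\sigma_1$ on an interval. We do not claim stability under perturbations of the data.
\end{remark}

\section{MFGs with common noise as limits of games without it}\label{sec3}

We now fix an MFG on $[d]$ with horizon $T$, whose common noise $W$ is a standard Brownian motion in $\R^N$ started at $0$. A player in state $x$ chooses her rates $a=(a_y)_{y\ne x}$. She pays the running cost $f_1(x,a)+f_2(t,x,\nu_t,W_t)$ and the terminal cost $g(x,\nu_T,W_T)$.

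\begin{assumption}\label{ass}
\begin{enumerate}
\item (control set) The rates take values in an interval $[l,L]$ with $0<l<L<\infty$, and $f_1(x,\cdot)$ is smooth and strongly convex.
\item (regularity) The functions $f_2$ and $g$ are smooth, and they do not depend on $w$ outside a compact subset of $\R^N$.
\item (monotonicity) For all $t,w,\nu,\nu'$, we have $\sum_x(\nu_x-\nu'_x)(f_2(t,x,\nu,w)-f_2(t,x,\nu',w))\ge0$. The same holds for $g$.
\item (initial law) The initial distribution $\nu_0\in\calP([d])$ has positive entries.
\end{enumerate}
\end{assumption}

Let $H_1(x,p)=\min_a\{f_1(x,a)+a\cdot p\}$, with minimizer $a^*(x,p)$. Both are Lipschitz in $p$. Set
$$B(\nu,u)=\sum_{x\ne y}\nu_x\,a^*_y(x,\Delta_xu)\,e_{xy},\qquad G_x(t,\nu,u,w)=H_1(x,\Delta_xu)+f_2(t,x,\nu,w),$$
and regard $G$ and $g$ as vectors indexed by $x$. An equilibrium is a bounded progressively measurable pair $(\nu,u)$, with values in $\calP([d])\times\R^d$, such that
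\begin{equation}\label{cn}
\begin{cases}
\nu_t=\nu_0+\int_0^tB(\nu_s,u_s)\,ds,\\[3pt]
u_t=\E\big[g(\nu_T,W_T)+\int_t^TG(s,\nu_s,u_s,W_s)\,ds\ \big|\ \calF_t\big],
\end{cases}
\end{equation}
where $(\calF_t)$ is the filtration of $W$. Formally, $u_t=U(t,\nu_t,W_t)$, where $U$ solves the master equation of \cite{BC} with the additional term $\frac12\sum_j\partial^2_{w_j}U$. Such equations are studied in \cite{BM}; we will not need them.

\begin{theorem}\label{thm2}
Under Assumption \ref{ass}, the system \eqref{cn} has a unique solution $(\nu,u)$. Moreover, there are a game as in Section \ref{sec21}, on an interval $[T_-,T_+]\supset[0,T]$, and an initial law $\mu_0$ with the following properties.
\begin{enumerate}
\item The state space consists of a main class $[d]\times\{-1,1\}^N$ and $N$ auxiliary classes of four states each. Players do not change class. Every transition rate is either identically zero or bounded away from zero.
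\item Let the initial states be i.i.d.\ with law $\mu_0$. Let $\nu^n$ be the empirical distribution of the $[d]$-coordinate within the main class, under the Nash equilibrium. Then $\nu^n\Rightarrow\nu$ on $[0,T]$.
\end{enumerate}
\end{theorem}

The proof follows two lemmas on \eqref{cn} and the construction of the game. Consider any filtered probability space with an adapted c\`adl\`ag process $\omega$ in place of $W$. For a bounded progressively measurable pair $(\nu,u)$ with values in $\calP([d])\times\R^d$, let $\rho_t$ and $e_t$ be the left-hand sides minus the right-hand sides in the two lines of \eqref{cn}. We call $(\nu,u)$ an {\it $\eps$-solution driven by $\omega$} if
$$\E\sup_t|\rho_t|+\E\int_0^T|e_t|\,dt\le\eps.$$

\begin{lemma}\label{lem_stab}
Let $\eps\le1$, and let $(\nu,u)$ and $(\nu',u')$ be $\eps$-solutions on the same filtered space, driven by the same process and bounded by $C_0$. Then
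$$\E\sup_t|\nu_t-\nu'_t|+\E\int_0^T|u_t-u_t'|\,dt\le C\sqrt\eps,$$
where $C$ depends only on $C_0$ and the data.
\end{lemma}
{\bf Proof.} Let $\delta$ denote the difference between quantities attached to the two pairs. Put $\bar\nu=\nu-\rho$ and $\bar u=u-e$. By Fubini's theorem and conditioning,
$$\E\Big[\delta\bar\nu_T\cdot\delta g+\int_0^T\delta\bar\nu\cdot\delta G\,dt\Big]=\E\int_0^T\delta B\cdot\delta\bar u\,dt.$$
Removing the bars costs at most $C\eps$. By monotonicity,
$$\E\int_0^T\big(\delta\nu\cdot\delta H_1-\delta B\cdot\delta u\big)dt\le C\eps.$$
Write $p_x=\Delta_xu$ and $a_x=a^*(x,p_x)$, and similarly with primes. The integrand equals
$$\sum_x\nu_x\big[f_1(x,a_x)+a_x\cdot p'_x-H_1(x,p_x')\big]+\sum_x\nu'_x\big[f_1(x,a'_x)+a'_x\cdot p_x-H_1(x,p_x)\big].$$
By strong convexity this is at least $c\sum_x\nu_x|a_x-a_x'|^2$. Since $|\delta B|\le C|\delta\nu|+C\sum_x\nu_x|a_x-a'_x|$, the inequalities of Gr\"onwall and Cauchy--Schwarz give $\E\sup_t|\delta\nu_t|\le C\sqrt\eps$. The second line of \eqref{cn} then gives $\E|\delta\bar u_t|\le C\sqrt\eps+C\int_t^T\E|\delta\bar u_s|ds$. Another application of Gr\"onwall's inequality completes the proof. \qed

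Let $W^n$ be adapted to a filtration $(\calF^n_t)$. We say that $W^n$ is {\it asymptotically Brownian} if $W^n\Rightarrow W$ and, for every $t$, the conditional law of $(W^n_s-W^n_t)_{s\ge t}$ given $\calF^n_t$ converges in probability to Wiener measure.

\begin{lemma}\label{lem_lim}
The system \eqref{cn} has a unique solution $(\nu,u)$. Suppose that $W^n$ is asymptotically Brownian and that $(\nu^n,u^n)$ are uniformly bounded $\eps_n$-solutions driven by $W^n$, with $\eps_n\to0$. Then $\nu^n\Rightarrow\nu$.
\end{lemma}
{\bf Proof.} Fix an integer $I$ and let $s_i=iT/I$. Let $Q$ truncate each coordinate to $[-I,I]$ and round it down to a multiple of $I^{-2}$. For a path $\omega$, put
$$\hat\omega_t=\sum_{i\ge1:\,s_i\le t}Q(\omega_{s_i}-\omega_{s_{i-1}}).$$
The process $\hat W$ has finitely many paths, and $\sup_t|\hat W_t-W_t|\to0$ in probability as $I\to\infty$.

First, \eqref{cn} has a solution when $W$ and $(\calF_t)$ are replaced by $\hat W$ and its filtration. Indeed, the adapted flows that start at $\nu_0$ and have Lipschitz constant $\sup|B|$ form a compact convex set. Given such a flow, the second line of \eqref{cn} is a finite system of backward differential equations, with averaging at the grid times. Given its solution $u$, the first line is a linear equation for a new flow. This defines a continuous self-map, and Schauder's theorem applies. The solution is a nonanticipative function of the discretized path. We denote it by $(\hat\nu,\hat u)[\omega]$. By Gr\"onwall's inequality it is bounded uniformly in $I$.

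Next, evaluate this pair at $\omega=W$ or $\omega=W^n$, in the corresponding filtration. Then $\rho=0$. Write $\hat G_s=G(s,\hat\nu_s,\hat u_s,\hat\omega_s)$, and let $M$ be the bounded martingale with terminal value $g(\hat\nu_T,\hat\omega_T)+\int_0^T\hat G_sds$. For $t\in[s_i,s_{i+1})$, the quantity $\hat u_t+\int_0^t\hat G_sds$ is the average of $M_T$ over independent Gaussian increments after $s_i$. It equals $M_{s_i}$ if $\omega=W$, and it equals $M_{s_i}+o(1)$ in $L^1$ if $\omega=W^n$. By orthogonality,
$$\sum_i\int_{s_i}^{s_{i+1}}\E|M_t-M_{s_i}|^2dt\le C/I.$$
Replacing $\hat\omega$ by $\omega$ in the costs adds an error of at most $C\,\E[1\wedge\sup_t|\hat\omega_t-\omega_t|]$. Hence there are numbers $\eps'_I\to0$ such that $(\hat\nu,\hat u)[W]$ is an $\eps'_I$-solution driven by $W$, and $(\hat\nu,\hat u)[W^n]$ is an $(\eps'_I+o(1))$-solution driven by $W^n$.

By Lemma \ref{lem_stab}, the pairs $(\hat\nu,\hat u)[W]$ form a Cauchy sequence as $I\to\infty$. Their limit solves \eqref{cn}, after modifying $u$ on a null set of times. Uniqueness is the case $\eps=0$ of the lemma. The lemma also gives
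$$\E\sup_t|\nu_t-\hat\nu_t[W]|+\limsup_n\E\sup_t|\nu^n_t-\hat\nu_t[W^n]|\le C\sqrt{\eps'_I}.$$
For fixed $I$ we have $\hat\nu[W^n]\Rightarrow\hat\nu[W]$, since $Q$ is continuous almost everywhere. Letting $I\to\infty$ proves the last claim. \qed

We now build the game. A linear change of time, together with Brownian scaling, preserves Assumption \ref{ass}. So we assume that $T=1/2$. Fix $\bar\mu_0\in\calU$ with $m(\bar\mu_0)=0$, for which $w_0=0$. We run the game of Construction \ref{con1} in the time variable $s=\tau(t)$, multiplying its rates and running cost by $dt/ds$. Its time interval becomes $[T_-,T_+]=[\tau(0),\tau(3)]$, and its middle period becomes $[0,1]$.

A cost that does not depend on $n$ cannot read $W^n$ directly. We therefore express the desired costs through the expected outcome of the votes. Define
$$\mathcal A\phi(x,\nu,w)=\sum_y\nu_0(y)\big(\phi(y,\nu,w)-\phi(x,\nu,w)\big)+(\nu_0-\nu)\cdot\nabla_\nu\phi+\tfrac12\sum_j\partial^2_{w_j}\phi.$$
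Let $\hat f=f_2$ on $[0,\frac12]$, and let $\hat f=-(\partial_s+\mathcal A)[(3-4s)g]$ on $(\frac12,\frac34]$. With $F$ acting on each coordinate, define $h$ by
$$h(s,x,\nu,F(s,w))=\hat f(s,x,\nu,w),\qquad s\in[0,\tfrac34],$$
and put $h=0$ at all other times. The function $h(s,x,\nu,y)$ does not depend on $y$ outside a compact subset of $(-1,1)^N$, so it extends smoothly to $y\in\R^N$. Choose $\Lambda>0$ larger than the norm of its Hessian in $y$, and set
$$c_h(s,x,\nu,\beta)=\sup_{y\in\R^N}\big\{h(s,x,\nu,y)-\Lambda|y|^2-\beta\cdot y\big\}.$$
The Hessian of $h-\Lambda|y|^2$ has its eigenvalues in $[-3\Lambda,-\Lambda]$. Hence $c_h$ is smooth in $(\nu,\beta)$, piecewise smooth in $s$, and strongly convex in $\beta$. By Legendre duality,
\begin{equation}\label{leg}
\min_\beta\big\{c_h(s,x,\nu,\beta)+\beta\cdot y\big\}=h(s,x,\nu,y)-\Lambda|y|^2,
\end{equation}
with minimizer $\nabla_yh-2\Lambda y$. Fix $\bar\beta$ such that this minimizer lies in $[-\bar\beta,\bar\beta]^N$ whenever $y\in[-1,1]^N$. Set $\xi(s)=\bar\beta e^{2(s-T_-)}$.

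\begin{construction}\label{con2}
The data depend on $\eta$ only through its conditional distributions on the $N+1$ classes.\footnote{To make them smooth on the whole simplex, add to a class of mass $u$ a uniformly spread mass $\chi(u)$ before normalizing. Here $\chi\ge0$ is smooth, $\chi(0)>0$, and $\chi=0$ on $[1/(2N+2),1]$. Class sizes are conserved, so with probability tending to one this modification plays no role.} Each auxiliary class plays its own copy of the time-changed four-state game. Let $m^j$ be the value of $m$ in the $j$-th auxiliary class, and let $\nu$ be the distribution of the $[d]$-coordinate in the main class.

A player of the main class has a state $(x,\kappa)\in[d]\times\{-1,1\}^N$, where $\kappa$ records her bets. She chooses $a\in[l,L]^{d-1}$ and $\beta\in[-\bar\beta,\bar\beta]^N$.
\begin{enumerate}
\item During $[0,T]$, her coordinate $x$ jumps to $y$ at rate $a_y$, and she pays $f_1(x,a)$. At other times it jumps to $y$ at rate $\nu_0(y)$, and the idle control $a$ costs $f_1(x,a)-\min f_1(x,\cdot)$.
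\item At all times, $\kappa_j$ changes sign at rate $1-\kappa_j\beta_j/(2\xi(s))\in[\frac12,\frac32]$, and she pays $c_h(s,x,\nu,\beta)$.
\item Her terminal cost is $\xi(T_+)\sum_j\kappa_j\Phi(m^j)$.
\end{enumerate}
The law $\mu_0$ gives mass $1/(N+1)$ to each class. Its conditional law is $\bar\mu_0$ on each auxiliary class, and $\nu_0$ times the uniform law on the main class.
\end{construction}

\noindent{\bf Proof of Theorem \ref{thm2}.} Existence and uniqueness are in Lemma \ref{lem_lim}, and property 1 holds by construction. For property 2 we condition on the initial configuration, and so assume that it is $n\mu_0+{\cal O}(\sqrt n)$.

The equations of \eqref{nash} for an auxiliary class are those of Section \ref{sec2}, with $n$ replaced by the size of the class. These classes therefore evolve autonomously and independently. Let $Y$ and $W^n$ be the vectors of their martingales and fluctuation processes. By Propositions \ref{prop_mid}(a) and \ref{prop_pin} and Lemma \ref{lem_conf}(c), $W^n$ is asymptotically Brownian in the filtration of the whole game. By \eqref{Yconv},
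\begin{equation}\label{hf}
\E\int_0^{3/4}\max_{x,\nu}\big|h(s,x,\nu,Y_s)-\hat f(s,x,\nu,W^n_s)\big|\,ds\to0.
\end{equation}

{\bf Eliminating the bets.} Consider a reduced game for the main class, in the environment formed by the auxiliary classes. It has no bets and no terminal cost, and $c_h$ is replaced by $h(s,x,\nu,Y)$. Let $u_x(s,\bk)$ solve its Nash system. This function is bounded uniformly in $n$. Set $\Pi(s,\bk)=-\Lambda\,\E[\int_s^{T_+}|Y_{s'}|^2ds'\mid\bk_s=\bk]$. We claim that
\begin{equation}\label{ansatz}
v_{(x,\kappa)}=u_x+\xi(s)\,\kappa\cdot Y+\Pi.
\end{equation}
The terminal conditions agree. The functions $Y$ and $\Pi$ are unaffected by moves in the main class, and $u$ is unaffected by changes of bets. Hence a player's change of $\kappa_j$ changes her value in \eqref{ansatz} by $-2\xi\kappa_jY_j$. By \eqref{leg}, the part of her Hamiltonian that involves $\beta$ is
$$\min_\beta\Big\{c_h+\sum_j\Big(1-\frac{\kappa_j\beta_j}{2\xi}\Big)(-2\xi\kappa_jY_j)\Big\}=-2\xi\,\kappa\cdot Y-\Lambda|Y|^2+h(s,x,\nu,Y).$$The first two terms on the right equal $-(\partial_s+\calL)(\xi\,\kappa\cdot Y+\Pi)$. The third is the running cost of the reduced game. So \eqref{ansatz} solves \eqref{nash}, and the claim follows by uniqueness. In particular, the $[d]$-coordinates move exactly as in the reduced game. From now on $\bk$ is the configuration of that game.

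Set $u^n_s=(u_x(s,\bk_s))_x$, with the entry $0$ at unoccupied states. By Lemma \ref{lem_a} there is $c>0$ such that, with probability tending to one, all entries of $\nu^n$ stay above $c$ up to time $T$.

{\bf The terminal condition.} After $T=1/2$, the $[d]$-coordinates are independent uncontrolled chains. Thus $u_x(T,\bk)$ is the expected integral of $h$ over $[\frac12,\frac34]$ for a tagged player who starts at $x$. Consider her position, the empirical distribution of the other main players, and $W^n$. By \eqref{char} and Taylor's formula, the generator of the game acts on the function $(3-4s)g$ of this triple as $\mathcal A$ does. The error is ${\cal O}(n^{-1/2})$ plus a term ${\cal O}(\sqrt n\sigma_1^2)$ from each auxiliary class. Dynkin's formula, \eqref{neutral}, \eqref{hf}, and the definition of $\hat f$ give
\begin{equation}\label{term}
\E\big|u^n_T-g(\nu^n_T,W^n_T)\big|\to0.
\end{equation}

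{\bf Convergence.} Let $\varrho$ be the minimum of $T$ and the first time $s\ge0$ at which an entry of $\nu^n$ is below $c$. Let $\calE=\sum_x\sum_{y\ne y'}|\nabla_{yy'}u_x|$, where $\nabla_{yy'}$ moves one main player. As in \eqref{approx}, on $[0,\varrho)$ the equilibrium rates are $a^*(x,\Delta_xu^n)+{\cal O}(\calE)$, and
$$-(\partial_s+\calL)u_x=H_1(x,\Delta_xu^n)+h(s,x,\nu^n,Y)+{\cal O}(\calE+1/n).$$
Lemma \ref{lem_inf}, applied to the reduced chain, gives $\E\int_0^\varrho\calE\,ds\le Cn^{-1/2}$. By Dynkin's formula, \eqref{hf}, and \eqref{term}, the residual $e$ of $(\nu^n,u^n)$ satisfies $\sup_s\E|e_s|\to0$.

The dynamics of the $[d]$-coordinates before time $0$ preserve $\nu_0$, so $\nu^n_0\to\nu_0$ in probability. The martingale part of $\nu^n$ has bracket ${\cal O}(1/n)$. Hence also $\E\sup_s|\rho_s|\to0$. Thus $(\nu^n,u^n)$ is an $\eps_n$-solution driven by $W^n$ with $\eps_n\to0$, and Lemma \ref{lem_lim} gives $\nu^n\Rightarrow\nu$. \qed

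\begin{remark}
The noise in Theorem \ref{thm2} acts through the costs, and some restriction of this kind is necessary. With bounded rates and independent jumps, every limit of $\mu^n$ has Lipschitz paths. So a common noise that makes the distribution itself jump or diffuse cannot arise from the games of Section \ref{sec21}. Monotonicity of the given MFG is used only in Lemma \ref{lem_stab}.
\end{remark}

\appendix
\section{Technical lemma}

\begin{lemma}\label{lem_a}
Fix $q,q',T>0$. Let $X$ be the chain on $\{0,\dots,n\}$ that increases by one at rate $q(n-X)$ and decreases by one at rate $q'X$. Let $x$ solve $\dot x=q(1-x)-q'x$ with $x_0=X_0/n$. There is $c=c(q,q',T)>0$ such that, for all $\eps>0$,
$$\PP\Big(\sup_{t\le T}|X_t/n-x_t|>\eps\Big)\le2e^{-cn\eps^2}.$$
Let $X'$ be a process on $\{0,\dots,n\}$ with unit jumps and $X'_0=X_0$, whose upward intensity is at least $q(n-X')$ and whose downward intensity is at most $q'X'$. Then the same bound holds for $\PP(\inf_{t\le T}(X'_t/n-x_t)<-\eps)$.
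\end{lemma}
{\bf Proof.} The chain $X$ is a sum of $n$ independent chains with values in $\{0,1\}$. Hence $e^{(q+q')t}(X_t-nx_t)$ is a sum of $n$ independent, centered, uniformly bounded martingales. The first bound follows from Hoeffding's lemma and Doob's inequality. For the second, couple $X$ and $X'$ by thinning. When they are equal, every upward jump of $X$ is a jump of $X'$, and every downward jump of $X'$ is a jump of $X$. When they differ, they have no common jumps. Then $X'\ge X$ at all times. \qed

\end{document}
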